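\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\out}[1]{\langle #1 \rangle}
\newcommand{\Plays}{\mathit{Plays}}

\begin{document}

\title{On the obstructions to weak subgame perfect equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider turn-based games on graphs with arbitrarily many vertices, players and outcomes, an arbitrary outcome function, and preferences that are strict weak orders. We show that a game without a weak subgame perfect equilibrium (weak SPE) contains one of two patterns: a \emph{fan}, located at a single history, or an \emph{escalation}, located along a single play. Conversely, a game containing either pattern can be pruned to a game without a weak SPE.

Two applications follow. $(i)$ We find the exact condition on preferences that can replace the finiteness hypothesis in the existence theorem of Bruy\`ere, Le Roux, Pauly and Raskin, and we characterize the strict weak orders for which all games have a weak SPE. For finitely many players, both conditions say that no preference has an infinite ascending chain. $(ii)$ Every finitely branching game with upper-semicontinuous payoffs has an exact weak SPE, even if the payoffs have infinite range.
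\end{abstract}

\section{Introduction}

Games of infinite duration may have no subgame perfect equilibrium (SPE), even with two players and three outcomes~\cite{SV03}. A \emph{weak SPE}~\cite{BBMR15} only has to withstand deviations at finitely many histories, and it exists far more often. Bruy\`ere, Le Roux, Pauly and Raskin~\cite[Theorem~1]{BLPR} prove that a game has a weak SPE if a leaf is reachable from every vertex, the outcome of a play reaching a leaf depends only on that leaf, and the leaves carry \emph{finitely many} outcomes. They also show that finiteness cannot simply be dropped.

In this paper we determine what can go wrong when there are infinitely many outcomes. We define two patterns, fans and escalations. For preferences that are strict weak orders, we prove that a game avoids both patterns if and only if it has a weak SPE and keeps one however its tree of histories is pruned (Theorem~\ref{thm:main}). No finiteness, measurability or prefix-independence is assumed. For the same class of preferences, we deduce:
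\begin{itemize}
\item a necessary and sufficient condition on the preferences over leaf outcomes that replaces finiteness in the theorem of~\cite{BLPR} (Theorem~\ref{thm:leaves});
\item a characterization of the preferences for which every game has a weak SPE, showing that it is enough to test centipede games (Theorem~\ref{thm:all});
\item the existence of a weak SPE in finitely branching games with upper-semicontinuous preferences (Theorem~\ref{thm:usc}), and a version of our characterization for SPEs when preferences are lower-semicontinuous (Theorem~\ref{thm:spe}).
\end{itemize}
For instance, finitely many players who minimize arbitrary cost functions with values in $\mathbb N\cup\{\infty\}$ always have a weak SPE, on any graph (Corollary~\ref{cor:finite}). Our results concern existence; we do not lower the memory bound of~\cite{BLPR}.

\paragraph{{\bf Related work}}
The closest results are those of~\cite{BLPR} and of Flesch et al.~\cite{Flesch10}. The latter paper proves that finitely many players with lower-semicontinuous payoffs of finite range have an SPE, and it implicitly constructs a weak SPE without semicontinuity. Both papers eliminate candidate plays or outcomes by transfinite induction, and both use finiteness to show that a candidate survives the limit stages. We borrow this elimination scheme, as well as the construction of an equilibrium from its fixed point. Related fixed points describe equilibrium plays in~\cite{BBMR15,FP17} and in Brice's recent work on the weak negotiation function~\cite{Brice26}. What is new here is the analysis of an elimination that leaves no candidate.

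Finitely branching games with continuous payoffs and countably many players have an SPE~\cite{FL83,LP}. For bounded upper-semicontinuous payoffs, subgame perfect $\varepsilon$-equilibria exist with finitely many players~\cite{PS11}, and also with infinitely many~\cite{FP17}. A common extension of the two semicontinuous cases is given in~\cite{FP16}, with exact equilibria when the range is finite. For upper-semicontinuous payoffs of infinite range, exact SPEs can fail to exist under finite branching~\cite[Example~35]{LP}. Hence ``weak'' cannot be removed from Theorem~\ref{thm:usc}.

Conditions on preferences have been studied for other solution concepts, under measurability assumptions. Le Roux excludes infinite ascending chains to obtain Nash equilibria~\cite{Roux13}, and a finite pattern to obtain SPEs~\cite{Roux15}. Le Roux and Pauly~\cite[Section~4]{LP} identify an obstacle to Nash equilibria: a convergent sequence of ever better plays with a worse limit. Escalations can be seen as a multi-player form of that obstacle. Finally, Cingiz et al.~\cite{CFHP20} give sufficient conditions and counterexamples for SPEs when each player acts only once. In that setting SPEs and weak SPEs coincide, and Theorem~\ref{thm:spe} applies.

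\paragraph{{\bf Structure of the paper}}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:general} states and proves the main theorem. It is applied to classes of preferences in Section~\ref{sec:first} and to semicontinuous games in Section~\ref{sec:second}. Section~\ref{sec:counter} refutes some natural simplifications and extensions.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{BLPR} and work in ZFC.

\subsection{Games}

\begin{definition}
A \emph{game} $G=(\Pi,V,(V_i)_{i\in\Pi},E,O,\mu,(\prec_i)_{i\in\Pi})$ consists of a set $\Pi$ of players, a directed graph $(V,E)$ without dead ends, a partition of $V$ into the sets $V_i$ owned by the players, a set $O$ of outcomes, a function $\mu$ from infinite paths to $O$, and a preference $\prec_i$ on $O$ for each player~$i$. Every game comes with an initial vertex $v_0$.
\end{definition}

Unless stated otherwise, each $\prec_i$ is a \emph{strict weak order}. This means that $\prec_i$ is irreflexive and transitive, and that the relation $o\preceq_i o'$, defined as $o'\nprec_i o$, is transitive. Linear orders and preferences given by real payoffs are examples. For $X\subseteq O$, we write $o\prec_i X$ if $o\prec_i x$ for all $x\in X$; this holds in particular when $X=\emptyset$.

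\emph{Histories} and \emph{plays} are the finite and infinite paths from $v_0$, and $\Plays$ is the set of plays. The prefix order is written $\le$ and $<$. The \emph{children} of a history $h$ are the histories $hv$ with $v\in V$. The \emph{owner} of $h$ is the owner of its last vertex, and $\prec_h$ is this player's preference.

A \emph{pruning} of $G$ is a nonempty prefix-closed set $T$ of histories, each of which has a child in $T$. We view $T$ as a game on a tree. Its plays are the plays of $G$ all of whose prefixes lie in $T$, and owners and outcomes are inherited from $G$. We identify $G$ with the pruning that keeps all histories. A set $A$ of plays is \emph{dense} in $T$ if every $h\in T$ is a prefix of a play of $T$ that belongs to $A$.

\subsection{Strategies}

We represent a \emph{strategy profile} as a function $\sigma$ that maps each history to one of its children. The play that extends $h$ and then follows $\sigma$ is denoted by $\out{\sigma}_h$; it includes the prefix $h$. We say that $\sigma$ is \emph{in $A$} if $\out{\sigma}_h\in A$ for all $h$.

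Suppose that each history $h$ is assigned a play $P(h)>h$, in such a way that $P(g)=P(h)$ for the child $g$ of $h$ that lies on $P(h)$. We call such an assignment \emph{coherent}. Setting $\sigma(h)=g$ then gives $\out{\sigma}_h=P(h)$ for all $h$. If $A$ is dense, a coherent assignment with values in $A$ can be chosen by induction on the length of $h$, so there is a profile in $A$.

\subsection{Variants of subgame perfect equilibria}

A \emph{deviation} of player $i$ from $\sigma$ is a profile $\sigma'$ that differs from $\sigma$ only at histories owned by $i$. It is \emph{finite} if it differs at finitely many histories. It is \emph{profitable} if $\mu(\out{\sigma}_h)\prec_i\mu(\out{\sigma'}_h)$ for some $h$.

\begin{definition}
A profile is an \emph{SPE} if it has no profitable deviation, and a \emph{weak SPE} if it has no profitable finite deviation.
\end{definition}

The following one-shot criterion is known~\cite{BBMR15}. We check it for strict weak orders.

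\begin{proposition}\label{prop:oneshot}
A profile $\sigma$ is a weak SPE iff $\mu(\out{\sigma}_g)\preceq_h\mu(\out{\sigma}_h)$ for every history $h$ and every child $g$ of $h$.
\end{proposition}

\begin{proof}
For necessity, change $\sigma$ at $h$ only. For sufficiency, let $\sigma'$ be a finite deviation of player $i$ and let $\rho=\out{\sigma'}_h\ne\out{\sigma}_h$. Let $h\le h_1<\dots<h_k<\rho$ list the prefixes of $\rho$, from $h$ on, where $\sigma'$ and $\sigma$ differ, and put $g_j=\sigma'(h_j)$. Then $\out{\sigma}_h=\out{\sigma}_{h_1}$, $\out{\sigma}_{g_j}=\out{\sigma}_{h_{j+1}}$ for $j<k$, and $\out{\sigma}_{g_k}=\rho$. Transitivity of $\preceq_i$ gives $\mu(\rho)\preceq_i\mu(\out{\sigma}_h)$.
\qed\end{proof}

\section{General obstructions to the existence of weak SPEs}\label{sec:general}

In this section we define the two patterns and prove the main theorem. Both patterns are relative to a set $A$ of plays, those that the equilibrium is allowed to induce. We omit $A$ from the terminology when $A=\Plays$.

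\begin{definition}
An \emph{$A$-fan} at a history $h$ is a sequence of plays $\rho_0,\rho_1,\ldots\in A$ that extend pairwise distinct children of $h$ and satisfy $\mu(\rho_0)\prec_h\mu(\rho_1)\prec_h\cdots$.
\end{definition}

For the second pattern, let $\bot\notin O$ be a symbol with $\bot\prec_i o$ for all $i\in\Pi$ and $o\in O$. We first describe the pattern in terms of preferences alone.

\begin{definition}
An \emph{offer} is a pair $(i,q)\in\Pi\times O$. A \emph{relay} from $z\in O\cup\{\bot\}$ is a nonempty finite sequence of offers $(i_1,q_1),\ldots,(i_k,q_k)$ with
\[ z\prec_{i_1}q_1\prec_{i_2}\cdots\prec_{i_k}q_k . \]
Its \emph{end} is $q_k$. An \emph{escalation} from $z$ is a sequence $R_0,R_1,\ldots$ of relays from $z$ whose ends $o_0,o_1,\ldots$ satisfy
\[ q\prec_i o_m \qquad\text{for all $n<m$ and all offers $(i,q)$ of $R_n$.} \]
\end{definition}

Notice that the ends of an escalation are pairwise distinct.

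\begin{definition}
Let $\pi$ be a play. Put $z_\pi=\mu(\pi)$ if $\pi\in A$, and $z_\pi=\bot$ otherwise. An offer $(i,q)$ is \emph{available} at $h<\pi$ if $i$ owns $h$ and $q=\mu(\rho)$ for some $\rho\in A$ whose longest common prefix with $\pi$ is $h$. We call $\rho$ a \emph{witness}.

An \emph{$A$-escalation along $\pi$} is an escalation from $z_\pi$ whose offers are placed at prefixes of $\pi$ where they are available, so that:
\begin{itemize}
\item within a relay, successive offers are placed at strictly shorter and shorter prefixes;
\item all prefixes used by $R_n$ are strictly shorter than all those used by $R_{n+1}$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let $G$ be a game whose preferences are strict weak orders, and let $A\subseteq\Plays$. The following are equivalent.
\begin{enumerate}
\item $G$ has no $A$-fan, and no $A$-escalation along any play.
\item Every pruning of $G$ in which $A$ is dense has a weak SPE in $A$.
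\end{enumerate}
In particular, $G$ has a weak SPE if Condition~1 holds for some set $A$ dense in $G$.
\end{theorem}

Some comments are in order. \emph{(i)} If $\mu(A)$ is finite, then Condition~1 holds, since each pattern involves infinitely many outcomes. This gives the three general existence results of~\cite{BLPR}. For games with leaves, take the plays that reach a leaf. For games of finite range, take all plays. For prefix-independent games on finite graphs, fix a cycle in each bottom strongly connected component and take the plays that end up repeating one of these cycles. \emph{(ii)} Condition~2 has to mention prunings. A game with a fan may itself have a weak SPE, because the player concerned may have a further move that beats the whole fan.

\begin{example}\label{ex:centipede}
A \emph{centipede} is a game with vertices $v_n,l_n$ and edges $(v_n,v_{n+1})$, $(v_n,l_n)$, $(l_n,l_n)$ for $n\in\mathbb N$. Its \emph{spine} is the play $v_0v_1\ldots$ In the counterexample of~\cite[Section~6]{BLPR}, player $n$ owns $v_n$. He gets $0$ on the spine, $1$ at $l_n$, and $2$ at all later leaves. This is an escalation along the spine with one offer per relay. Longer relays are needed in general (Example~\ref{ex:long}).
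\end{example}

We begin with the easier direction of the theorem.

\begin{lemma}\label{lem:necessary}
Let $T$ consist of the prefixes of the plays of an $A$-fan. Alternatively, given an $A$-escalation along $\pi$, let $T$ consist of the prefixes of $\pi$ and of one witness for each placed offer. In both cases $A$ is dense in the pruning $T$, and $T$ has no weak SPE in $A$.
\end{lemma}

\begin{proof}
For a fan at $h$, the plays of $T$ are the $\rho_k\in A$. If the owner of $h$ chooses $\rho_k$, he gains by switching to $\rho_{k+1}$.

For an escalation, $A$ is dense because witnesses leave $\pi$ arbitrarily late. Suppose that $\sigma$ is a weak SPE of $T$ in $A$. Call an offer \emph{taken} if $\sigma$ leaves $\pi$ at the prefix where it is placed. If the offer $(i_j,q_j)$ of a relay is taken, then so is the next offer of that relay, because declining it yields $q_j\prec_{i_{j+1}}q_{j+1}$. Hence, if a relay has a taken offer, its last offer is taken.

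If only finitely many offers are taken, then $\sigma$ induces $\pi$ from some prefix on. Thus $\pi\in A$ and $z_\pi=\mu(\pi)$, and taking the first offer of a late relay is profitable. Otherwise, let $n<m$ be consecutive among the indices of relays with a taken offer, and let $(i,q)$ be the taken offer of $R_n$ placed at the longest prefix. Declining it yields $o_m$, and $q\prec_i o_m$. Both cases contradict Proposition~\ref{prop:oneshot}.
\qed\end{proof}

For the other direction, assume from now until Lemma~\ref{lem:escalation} that \emph{$A$ is dense in $G$ and $G$ has no $A$-fan}. The plan is as follows. We repeatedly discard a play when some player on it has a move after which all remaining plays are better for him. If every history keeps a play, we get a weak SPE (Lemma~\ref{lem:fixpoint}). Otherwise we look back at the whole elimination and select a child of each history, called a leader (Lemma~\ref{lem:leader}). Whenever an outcome coming from the leader is rejected, some other child provides a better outcome, which at a later stage is worse than everything the leader still provides (Lemma~\ref{lem:exit}). Following leaders from a history that has lost all its plays, we assemble these outcomes into an escalation (Lemma~\ref{lem:escalation}).

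For every history $h$, define by induction on the ordinal $\alpha$:
\begin{align*}
\Lambda_\alpha(h)&=\{\rho\in A\mid h<\rho,\text{ and }\mu(\rho)\notin D_\beta(h')\text{ for all }\beta<\alpha\text{ and }h\le h'<\rho\},\\
\lambda_\alpha(h)&=\mu(\Lambda_\alpha(h)),\\
D_\alpha(h)&=\{o\in O\mid o\prec_h\lambda_\alpha(g)\text{ for some child $g$ of $h$}\}.
\end{align*}
Thus $D_\alpha(h)$ is the set of outcomes rejected at $h$ at \emph{stage} $\alpha$. The definitions give four facts.
\begin{description}
\item[F1] As $\alpha$ increases, $\Lambda_\alpha(h)$ and $\lambda_\alpha(h)$ can only shrink, and $D_\alpha(h)$ can only grow.
\item[F2] If $o\in D_\alpha(h)$ and $o'\notin D_\alpha(h)$, then $o\prec_h o'$. (Indeed, $o'\preceq_h o\prec_h\lambda_\alpha(g)$ would imply $o'\prec_h\lambda_\alpha(g)$.)
\item[F3] We have $o\in\lambda_\alpha(h)$ iff $o\in\lambda_\alpha(g)$ for some child $g$ of $h$ and $o\notin D_\beta(h)$ for all $\beta<\alpha$.
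\item[F4] If $\rho\in\Lambda_\alpha(h)$ and $h\le h'<\rho$, then $\rho\in\Lambda_\alpha(h')$.
\end{description}
By F1 there is an ordinal $\alpha^*$ such that $\Lambda_\alpha=\Lambda_{\alpha^*}$ for all $\alpha\ge\alpha^*$. Applying F3 at stage $\alpha+1$, we get
\begin{equation}\label{eq:fix}
\lambda_\alpha(h)\cap D_\alpha(h)=\emptyset\qquad\text{for all $\alpha\ge\alpha^*$ and all $h$.}
\end{equation}

\begin{lemma}\label{lem:fixpoint}
If $\Lambda_{\alpha^*}(h)\neq\emptyset$ for all $h$, then $G$ has a weak SPE in $A$.
\end{lemma}

\begin{proof}
We choose $P(h)\in\Lambda_{\alpha^*}(h)$ by induction on the length of $h$, with $P(v_0)$ arbitrary. Let $g$ be a child of $h$. If $g<P(h)$, put $P(g)=P(h)$, as F4 allows. Otherwise, since $\mu(P(h))\notin D_{\alpha^*}(h)$ by~(\ref{eq:fix}), we can choose $P(g)\in\Lambda_{\alpha^*}(g)$ with $\mu(P(g))\preceq_h\mu(P(h))$. This assignment is coherent, and the resulting profile is a weak SPE by Proposition~\ref{prop:oneshot}.
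\qed\end{proof}

A stage $\beta$ is \emph{active} at $h$ if $\lambda_\beta(h)\cap D_\beta(h)\ne\emptyset$. By~(\ref{eq:fix}), active stages are smaller than $\alpha^*$. A child $g$ of $h$ is \emph{intact} at $\beta$ if $\lambda_\beta(g)\cap D_\beta(h)=\emptyset$. It is a \emph{leader} of $h$ if, for every stage $\beta$ active at $h$, it is intact at some stage $s\ge\beta$ active at $h$.

\begin{lemma}\label{lem:leader}
Every history has a leader.
\end{lemma}

\begin{proof}
Suppose that $h$ has none. For each child $g$, pick an active stage $b(g)$ such that $g$ is intact at no active stage $\ge b(g)$. Let $g_0$ be any child and $\beta_0=b(g_0)$. Given $g_k$ and an active stage $\beta_k\ge b(g_k)$, choose $x_k\in\lambda_{\beta_k}(g_k)\cap D_{\beta_k}(h)$. Then choose a child $g_{k+1}$ with $x_k\prec_h\lambda_{\beta_k}(g_{k+1})$, and put $\beta_{k+1}=\max\{\beta_k,b(g_{k+1})\}$. By F1 we have $x_{k+1}\in\lambda_{\beta_k}(g_{k+1})$, so $x_0\prec_h x_1\prec_h\cdots$.

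Only finitely many distinct children occur among the $g_k$, since otherwise a subsequence would give an $A$-fan. Hence $\beta_k$ is eventually equal to some $\beta$, and beyond that point there are $j<k$ with $g_j=g_k$. Now $x_j\preceq_h x_{k-1}\prec_h\lambda_\beta(g_j)$, whereas $x_j\in\lambda_\beta(g_j)$. This is a contradiction.
\qed\end{proof}

Fix a profile $\tau^0$ in $A$. If no stage is active at $h$, then every child is a leader, and we put $\tau(h)=\tau^0(h)$. Otherwise, let $\tau(h)$ be any leader of $h$. An \emph{exit} at $h$ is a pair $(q,s)$ such that
\[ q\in\lambda_s(h)\cap D_s(h)\qquad\text{and}\qquad\text{$\tau(h)$ is intact at $s$.} \]
By the definition of a leader, every history with an active stage has an exit.

\begin{lemma}\label{lem:exit}
Let $h$ be a history and $g=\tau(h)$.
\begin{enumerate}
\item[(a)] If $(q,s)$ is an exit at $h$, then $q\prec_h\lambda_s(g)$ and $\lambda_s(g)\subseteq\lambda_s(h)$. Moreover, $q$ is the outcome of a play of $A$ that extends $h$ but not $g$.
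\item[(b)] Let $o\in\lambda_t(g)$. If $o\in D_t(h)$ or $o\notin\lambda_t(h)$, then $h$ has an exit $(q,s)$ with $o\prec_h q$ and $s>t$.
\item[(c)] We have $\lambda_{\alpha^*}(g)\subseteq\lambda_{\alpha^*}(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\lambda_s(g)$ is disjoint from $D_s(h)$, which contains $q$. So $q\prec_h\lambda_s(g)$ by F2, and $\lambda_s(g)\subseteq\lambda_s(h)$ by F1 and F3. Since $q\notin\lambda_s(g)$, F4 shows that a play of $\Lambda_s(h)$ with outcome $q$ cannot extend $g$.

(b) By F1 and F3, we have $o\in D_t(h)$ in both cases. Let $\beta\le t$ be least with $o\in D_\beta(h)$. Then $o\in\lambda_\beta(h)$ by F1 and F3, so $\beta$ is active. As $g$ is a leader, it is intact at some active stage $s\ge\beta$. The outcome $o$ shows that $g$ is not intact at any stage in $[\beta,t]$, so $s>t$. Take $q\in\lambda_s(h)\cap D_s(h)$. Then $(q,s)$ is an exit. Moreover $q\notin D_t(h)$ by F3, hence $o\prec_h q$ by F2.

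(c) Otherwise (b) would give an exit, and thus an active stage, beyond $\alpha^*$.
\qed\end{proof}

The next lemma is the main step of the proof.

\begin{lemma}\label{lem:escalation}
If $\Lambda_{\alpha^*}(h_0)=\emptyset$, then there is an $A$-escalation along $\pi=\out{\tau}_{h_0}$.
\end{lemma}

\begin{proof}
Let $h_{n+1}=\tau(h_n)$ and $z=z_\pi$, and write $\prec_n$ for $\prec_{h_n}$. By Lemma~\ref{lem:exit}(c), $\Lambda_{\alpha^*}(h_n)=\emptyset$ for all $n$. We write an exit $(q,s)$ at $h_n$ as $(n,q,s)$ and call $n$ its \emph{position}. The \emph{anchored} exits form the least set closed under the following two rules.
\begin{itemize}
\item An exit $(n,q,s)$ is anchored if $z\prec_n q$.
\item An exit $(n,q,s)$ is anchored if $q'\prec_n q$ for some anchored exit $(n',q',s')$ with $n'>n$.
\end{itemize}

\smallskip\noindent{\bf Step 1.} \emph{For every $m$, there is an anchored exit at a position $\ge m$.}

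If $\pi\notin A$, then $\pi\neq\out{\tau^0}_{h_m}$, so $\tau(h_n)\ne\tau^0(h_n)$ for some $n\ge m$. Thus $h_n$ has an active stage, and hence an exit. This exit is anchored because $z=\bot$.

If $\pi\in A$, then $z=\mu(\pi)$. Since $\pi\notin\Lambda_{\alpha^*}(h_m)$, there is a least $t$ such that $z\in D_t(h_n)$ for some $n\ge m$. By minimality, $\pi\in\Lambda_t(h_{n+1})$. Lemma~\ref{lem:exit}(b) now gives an exit $(n,q,s)$ with $z\prec_n q$.

\smallskip\noindent{\bf Step 2.} \emph{Stabilizing the stages.}

Let $\theta_m=\sup\{s+1\mid (n,q,s)\text{ is anchored and }n\ge m\}$. These ordinals are positive by Step~1 and nonincreasing in $m$, so they are eventually equal to some $\theta>0$. Dropping finitely many initial $h_n$ changes neither $\pi$ nor which of the remaining exits are anchored. We may therefore assume that $\theta_m=\theta$ for all $m$. Then every anchored exit has a stage $<\theta$. Also, for all $m$ and all $t<\theta$, some anchored exit has position $\ge m$ and stage $\ge t$.

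\smallskip\noindent{\bf Step 3.} \emph{For all $m$ and all $t<\theta$, there is an anchored exit $(n,q,s)$ such that $n\ge m$ and $q\in\lambda_t(h_j)$ for all $j\le m$.}

Define $t=t_0\le t_1\le\dots\le t_m<\theta$ as follows. If some exit at $h_j$ has its stage in $[t_j,\theta)$, let $t_{j+1}$ be such a stage. Otherwise let $t_{j+1}=t_j$. Among the anchored exits $(n,q,s)$ with $n\ge m$ and $s\ge t_m$, choose one with $n$ minimal.

We have $q\in\lambda_s(h_n)$. Suppose that $q\in\lambda_s(h_{j+1})\setminus\lambda_s(h_j)$ for some $j$ with $m\le j<n$. Then Lemma~\ref{lem:exit}(b) gives an exit $(j,q',s')$ with $q\prec_j q'$ and $s'>s$. This exit is anchored, which contradicts the minimality of $n$. Hence $q\in\lambda_s(h_m)\subseteq\lambda_{t_m}(h_m)$.

We now show $q\in\lambda_{t_j}(h_j)$ by downward induction on $j\le m$. Let $j<m$ and assume $q\in\lambda_{t_{j+1}}(h_{j+1})$. In the first case of the definition, $t_{j+1}$ is the stage of an exit at $h_j$, so Lemma~\ref{lem:exit}(a) gives $q\in\lambda_{t_{j+1}}(h_j)\subseteq\lambda_{t_j}(h_j)$. In the second case, $t_{j+1}=t_j$ and no exit at $h_j$ has its stage in $[t_j,\theta)$. If $q\notin\lambda_{t_j}(h_j)$, then Lemma~\ref{lem:exit}(b) gives an exit $(j,q',s')$ with $q\prec_j q'$ and $s'>t_j$. It is anchored, so $s'<\theta$, a contradiction. Since $t\le t_j$ for all $j$, Step~3 follows from F1.

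\smallskip\noindent{\bf Step 4.} \emph{Construction of the relays.}

By Lemma~\ref{lem:exit}(a), an exit $(n,q,s)$ gives an offer available at $h_n$, namely $(i,q)$ where $i$ owns $h_n$. Suppose that $R_0,\ldots,R_{k-1}$ have been built from finitely many anchored exits. Let $m$ exceed all their positions, and let $t<\theta$ be the largest of their stages. For $k=0$, take $m=t=0$.

Let $(n,q,s)$ be given by Step~3. A derivation showing that it is anchored is a finite sequence of anchored exits whose positions strictly decrease to $n$. Their offers form a relay $R_k$ from $z$ with end $q$, and all these positions are $\ge m$. Finally, let $(j,q',s')$ be an exit used in an earlier relay. Then $j+1\le m$ and $s'\le t$, so
\[ q\in\lambda_t(h_{j+1})\subseteq\lambda_{s'}(h_{j+1}). \]
Lemma~\ref{lem:exit}(a) gives $q'\prec_j q$. Hence $R_0,R_1,\ldots$ is an $A$-escalation along $\pi$.
\qed\end{proof}

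\begin{proof}[of Theorem~\ref{thm:main}]
Condition~2 implies Condition~1 by Lemma~\ref{lem:necessary}. Conversely, assume Condition~1 and let $T$ be a pruning in which $A$ is dense. An $A$-fan or $A$-escalation in $T$ is also one in $G$. We may thus replace $G$ by $T$, and $A$ by the set of its members that are plays of $T$. By Lemma~\ref{lem:escalation}, no $\Lambda_{\alpha^*}(h)$ is empty. Lemma~\ref{lem:fixpoint} then provides a weak SPE in~$A$.
\qed\end{proof}

\section{First application}\label{sec:first}

We now fix the preferences and let the rest of the game vary.

\subsection{Games with leaves}

A \emph{leaf game} is a game that satisfies the hypotheses of~\cite[Theorem~1]{BLPR} other than finiteness. That is, it has a set $L$ of vertices whose only outgoing edge is a self-loop, $L$ is reachable from every vertex, and every path ending in $l^\omega$ with $l\in L$ has outcome $\mu(l^\omega)$. Let $O_L=\{\mu(l^\omega)\mid l\in L\}$. Nothing is required of the plays that avoid~$L$.

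\begin{theorem}\label{thm:leaves}
Let $(\prec_i)_{i\in\Pi}$ be strict weak orders on a set $X$. The following are equivalent.
\begin{enumerate}
\item There is no sequence $(i_n,o_n)_{n\in\mathbb N}$ in $\Pi\times X$ with $o_n\prec_{i_n}o_m$ for all $n<m$.
\item Every leaf game with players $\Pi$, with $O_L\subseteq X$, and whose preferences agree with $(\prec_i)_{i\in\Pi}$ on $O_L$, has a weak SPE.
\end{enumerate}
When they hold, the weak SPE can be chosen so that each move depends only on the current vertex and on a memory state in $O_L$ that is updated along edges.
\end{theorem}

\begin{proof}
Assume Condition~1, and let $A$ be the dense set of plays that reach $L$. An $A$-fan would give a forbidden sequence with $i_n$ constant. In an $A$-escalation, the last offers of the relays would form a forbidden sequence. So Theorem~\ref{thm:main} gives a weak SPE.

Conversely, given a forbidden sequence, take the centipede in which $i_n$ owns $v_n$ and paths reaching $l_n$ have outcome $o_n$. Give the spine a new outcome that every player ranks last. This is a leaf game, and the one-offer relays $(i_n,o_n)$ form an escalation along its spine. The pruning of Lemma~\ref{lem:necessary}, for $A=\Plays$, is the whole game, which therefore has no weak SPE.

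For the memory we follow the construction of~\cite{BLPR}, except that our updates read edges rather than vertices, so as to know who deviated. Take again the plays reaching $L$ as $A$. By induction on $\alpha$, the sets $\lambda_\alpha(h)$ and $D_\alpha(h)$ depend only on the last vertex $v$ of $h$. Write $\lambda(v)=\lambda_{\alpha^*}(h)$, which is nonempty by Lemma~\ref{lem:escalation}. For $o\in\lambda(v)$, F4 gives a path from $v$ to a leaf with outcome $o$, all of whose vertices $u$ satisfy $o\in\lambda(u)$. Let $f(v,o)$ be the successor of $v$ on a shortest such path, with $f(v,o)=v$ if $v\in L$.

Start with any memory state in $\lambda(v_0)$. At $v$ with memory $o$, prescribe the move to $f(v,o)$, and keep $o$ if this move is made. After any other edge $(v,v')$, switch to a fixed $o'\in\lambda(v')$ that the owner of $v$ does not prefer to $o$; it exists by~(\ref{eq:fix}). From every history, the induced play reaches a leaf whose outcome is the current memory state. The profile is thus a weak SPE by Proposition~\ref{prop:oneshot}.
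\qed\end{proof}

\subsection{Arbitrary games}

In Theorem~\ref{thm:leaves}, plays that avoid the leaves may have outcomes outside $X$. When all outcomes are prescribed, the exact condition is strictly weaker (see Example~\ref{ex:differ}).

\begin{theorem}\label{thm:all}
Let $(\prec_i)_{i\in\Pi}$ be strict weak orders on a set $O$. The following are equivalent.
\begin{enumerate}
\item There is no escalation from an outcome $z\in O$.
\item Every game with these players, outcomes and preferences has a weak SPE.
\item Every centipede with these players, outcomes and preferences has a weak SPE.
\end{enumerate}
\end{theorem}

\begin{proof}
A chain $x_0\prec_i x_1\prec_i\cdots$ yields an escalation from $x_0$, with the one-offer relays $(i,x_{n+1})$. So Condition~1 excludes fans as well as escalations along plays, and Theorem~\ref{thm:main} with $A=\Plays$ gives Condition~2. Condition~3 is a special case of Condition~2.

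Finally, suppose that there is an escalation from $z\in O$. List its offers relay by relay, with each relay reversed. If $(i,q)$ is the $n$-th offer of the list, let $i$ own $v_n$ and give $l_n$ the outcome $q$. Give the spine the outcome $z$. This centipede has no weak SPE by Lemma~\ref{lem:necessary}.
\qed\end{proof}

For finitely many players the condition simplifies, and it extends to partial orders.

\begin{corollary}\label{cor:finite}
Let $\Pi$ be finite and let $(\prec_i)_{i\in\Pi}$ be strict partial orders on $O$. All games with these preferences have a weak SPE iff no $\prec_i$ has an infinite ascending chain.
\end{corollary}

\begin{proof}
If $\prec_i$ has such a chain, the game where player $i$ picks one of its elements has no weak SPE. Otherwise the inverse of each $\prec_i$ is well-founded, so it extends to a well-order. Hence each $\prec_i$ extends to a linear order without infinite ascending chains, and a weak SPE for the extensions is one for the original preferences. In an escalation for the extensions, one player would make the last offer of infinitely many relays, and the ends of these relays would form an ascending chain for him. So Theorem~\ref{thm:all} applies.
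\qed\end{proof}

By the same pigeonhole argument, for finite $\Pi$, Condition~1 of Theorem~\ref{thm:leaves} also says that no preference has an infinite ascending chain.

\section{Second application}\label{sec:second}

Real payoffs often have ascending chains, and then the previous section does not apply. Theorem~\ref{thm:main} remains useful, because it says where the patterns lie in the game.

Give $\Plays$ the topology generated by the sets $\{\rho\mid h<\rho\}$. The preferences are \emph{upper-semicontinuous} if $\{\rho\mid\mu(\rho)\prec_i o\}$ is open for all $i$ and $o$. They are \emph{lower-semicontinuous} if $\{\rho\mid o\prec_i\mu(\rho)\}$ is open for all $i$ and $o$. Semicontinuous real payoffs induce preferences of the corresponding kind.

\begin{theorem}\label{thm:usc}
Let $G$ be a game with any set of players and upper-semicontinuous strict weak order preferences. If $G$ has no fan, and in particular if every vertex has finitely many successors, then $G$ has a weak SPE.
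\end{theorem}

\begin{proof}
Suppose that there is an escalation along a play $\pi$. Let $(i,q)$ be the first offer of $R_0$, and let $\rho_m$ witness the last offer of $R_m$. Then $\mu(\pi)\prec_i q\prec_i\mu(\rho_m)$ for all $m\ge1$. The plays $\rho_m$ converge to $\pi$, so upper-semicontinuity gives $\mu(\rho_m)\prec_i q$ for large $m$, a contradiction. Hence Theorem~\ref{thm:main} applies with $A=\Plays$.
\qed\end{proof}

Under either hypothesis of the next theorem, weak SPEs are known to be SPEs~\cite{Flesch10,BBMR15,AR17}. Our characterization then carries over.

\begin{theorem}\label{thm:spe}
Let $G$ be a game with strict weak order preferences. Suppose that they are lower-semicontinuous, or that each player owns finitely many prefixes of each play. Then all prunings of $G$ have an SPE iff $G$ has no fan and no escalation along a play.
\end{theorem}

\begin{proof}
Both hypotheses pass to prunings. By Theorem~\ref{thm:main}, it is therefore enough to turn a profitable deviation from a profile $\sigma$ into a finite one. Suppose that player $i$ deviates from $h$ on and obtains $\rho$, with $o=\mu(\out{\sigma}_h)\prec_i\mu(\rho)$. Let him follow $\rho$ up to a long prefix $h'$ and return to $\sigma$ afterwards. Under the first hypothesis, if $h'$ is long enough, he prefers the outcome of every play extending $h'$ to $o$. Under the second, if $h'$ is long enough, the resulting play is still $\rho$.
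\qed\end{proof}

In particular, finitely many players with lower-semicontinuous payoffs have an exact SPE whenever the range of each payoff contains no infinite strictly increasing sequence. This weakens the finite range assumption of~\cite{Flesch10}.

\section{Counterexamples to simpler or wider criteria}\label{sec:counter}

We first show that Theorems~\ref{thm:leaves} and~\ref{thm:all} have different conditions.

\begin{example}\label{ex:differ}
Let $\Pi=O=\mathbb N$. Player $i$ ranks the outcome $i$ last, and otherwise prefers smaller numbers. The sequence $(n,n)_{n\in\mathbb N}$ violates Condition~1 of Theorem~\ref{thm:leaves}. Now consider an escalation from an outcome, and the last offer $(i,q)$ of $R_0$. Player $i$ ranks infinitely many outcomes above $q$, which forces $q=i$. He also ranks some outcome below $q$, which is impossible. So every game with these outcomes and preferences has a weak SPE.
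\end{example}

Next, the length of the relays cannot be bounded in Theorem~\ref{thm:all}.

\begin{example}\label{ex:long}
Fix $k\ge2$. For $n\in\mathbb N$ and $1\le j\le k$, take a player $(n,j)$ and an outcome $x_{n,j}$ of \emph{level} $j$. Add one outcome $z$ of level $0$, and put $x_{n,0}=z$ for all $n$. Player $(n,j)$ has three indifference classes. The bottom class consists of $x_{n,j-1}$ and, if $j<k$, of all $x_{m,j}$ with $m>n$. The middle class is $\{x_{n,j}\}$. The top class contains all other outcomes. The relays
\[ R_n=\big((n,1),x_{n,1}\big),\ldots,\big((n,k),x_{n,k}\big) \]
form an escalation from $z$.

Now take any escalation from an outcome. In each offer, the outcome lies in the middle class of the player. So a step of a relay goes from $x_{n,j-1}$ to $x_{n,j}$, or from $x_{m,j}$ to $x_{n,j}$ with $m>n$. From an outcome other than $z$, such steps reach only finitely many outcomes. As the ends are distinct, the escalation starts from $z$. Moreover, only finitely many ends have a given level $j<k$. Otherwise some end $x_{n,j}$ would precede an end $x_{m,j}$ with $m>n$, which player $(n,j)$ ranks lower. Hence all but finitely many relays climb from level $0$ to level $k$, and have at least $k$ offers.
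\end{example}

Finally, Theorems~\ref{thm:main} and~\ref{thm:all} fail for infinitely many players with strict partial orders.

\begin{example}
Let $r,s,t$ range over $\{0,1,2\}^*$. The game has a vertex $c_s$ for every $s$, and vertices $d_s,l_s$ for every nonempty $s$. It starts at $c_\epsilon$. There are edges from $c_s$ to $d_{s0},d_{s1},d_{s2}$, from $d_s$ to $l_s$ and $c_s$, and from $l_s$ to itself. Each $c_s$ and each $d_s$ is owned by its own player, who bears the same name. The play reaching $l_s$ has outcome $y_s$, and plays reaching no leaf have outcome $z$.

The \emph{type} of $y_s$ is the last letter of $s$. Let $Y_s$ be the set of outcomes $y_{st}$ whose type is smaller than that of $y_s$. The preferences are the strict partial orders generated by
\begin{align*}
\text{for $d_s$:}\quad& z\prec y_s\prec Y_s,\\
\text{for $c_s$:}\quad& y_{s2}\prec\{y_{s0t}\mid t\in\{0,1,2\}^*\},\qquad y_{s1}\prec Y_{s2},\qquad y_{s0}\prec Y_{s1}.
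\end{align*}

\emph{There is no fan and no escalation from an outcome.} Chains have at most three elements, so there is no fan. In each offer of an escalation, the player ranks some outcome below the offered one and some outcome above it. The offer is therefore of the form $(d_s,y_s)$ or $(c_s,y_{s0})$. A relay ending with $(d_s,y_s)$ forces all later ends to have a smaller type, so there are at most two such relays. Consider a relay ending with $(c_s,y_{s0})$. A preceding offer would have to be $(d_{s2},y_{s2})$, and later ends would then lie in $Y_{s1}\cap Y_{s2}=\emptyset$. So this relay has a single offer, and the escalation starts from $y_{s2}$. This determines $s$, so there is at most one such relay. Hence there cannot be infinitely many relays.

\emph{There is no weak SPE.} Suppose that there is one, and call the outcome it induces from a vertex the \emph{value} of that vertex. No value is $z$, since a player $d_s$ on the induced play would move to $l_s$. Thus the value of each $c_s$ is some $y_{st}$ with $t$ nonempty. Also, if some $c_s$ has value $y_{rj}$ with $j\in\{0,1,2\}$, then $c_r$ has this value too. We exclude the three types in turn.
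\begin{itemize}
\item The value of $c_r$ is not $y_{r2}$, since moving to $d_{r0}$ would be profitable. So no $c_s$ has a value of type $2$.
\item It follows that the value of $c_{r2}$ lies in $Y_{r2}$. Player $d_{r2}$ must then move to $c_{r2}$, so the value of $d_{r2}$ lies in $Y_{r2}$. Hence the value of $c_r$ is not $y_{r1}$, and no $c_s$ has a value of type $1$.
\item In the same way, the values of $c_{r1}$ and $d_{r1}$ lie in $Y_{r1}$. Hence the value of $c_r$ is not $y_{r0}$, and no $c_s$ has a value of type $0$.
\end{itemize}
No value is left for $c_\epsilon$, a contradiction.
\end{example}

\begin{thebibliography}{99}

\bibitem{AR17}
C.~Al\'os-Ferrer and K.~Ritzberger.
Does backwards induction imply subgame perfection?
\emph{Games Econ. Behav.}, 103:19--29, 2017.

\bibitem{Brice26}
L.~Brice.
The weak negotiation function.
arXiv:2611.34442, 2026.

\bibitem{BBMR15}
T.~Brihaye, V.~Bruy\`ere, N.~Meunier, and J.-F. Raskin.
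Weak subgame perfect equilibria and their application to quantitative reachability.
In \emph{CSL}, pages 504--518, 2015.

\bibitem{BLPR}
V.~Bruy\`ere, S.~Le~Roux, A.~Pauly, and J.-F. Raskin.
On the existence of weak subgame perfect equilibria.
In \emph{FoSSaCS}, pages 145--161, 2017. Full version: arXiv:1612.01402.

\bibitem{CFHP20}
K.~Cingiz, J.~Flesch, P.~J.-J. Herings, and A.~Predtetchinski.
Perfect information games where each player acts only once.
\emph{Econ. Theory}, 69(4):965--985, 2020.

\bibitem{Flesch10}
J.~Flesch, J.~Kuipers, A.~Mashiah-Yaakovi, G.~Schoenmakers, E.~Solan, and K.~Vrieze.
Perfect-information games with lower-semicontinuous payoffs.
\emph{Math. Oper. Res.}, 35(4):742--755, 2010.

\bibitem{FP16}
J.~Flesch and A.~Predtetchinski.
Subgame-perfect $\epsilon$-equilibria in perfect information games with common preferences at the limit.
\emph{Math. Oper. Res.}, 41(4):1208--1221, 2016.

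\bibitem{FP17}
J.~Flesch and A.~Predtetchinski.
A characterization of subgame-perfect equilibrium plays in Borel games of perfect information.
\emph{Math. Oper. Res.}, 42(4):1162--1179, 2017.

\bibitem{FL83}
D.~Fudenberg and D.~Levine.
Subgame-perfect equilibria of finite- and infinite-horizon games.
\emph{J. Econ. Theory}, 31(2):251--268, 1983.

\bibitem{Roux13}
S.~Le~Roux.
Infinite sequential Nash equilibrium.
arXiv:1302.3973, 2013.

\bibitem{Roux15}
S.~Le~Roux.
Infinite subgame perfect equilibrium in the Hausdorff difference hierarchy.
arXiv:1505.06320, 2015.

\bibitem{LP}
S.~Le~Roux and A.~Pauly.
Equilibria in multi-player multi-outcome infinite sequential games.
arXiv:1401.3325.

\bibitem{PS11}
R.~A. Purves and W.~D. Sudderth.
Perfect information games with upper semicontinuous payoffs.
\emph{Math. Oper. Res.}, 36(3):468--473, 2011.

\bibitem{SV03}
E.~Solan and N.~Vieille.
Deterministic multi-player Dynkin games.
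\emph{J. Math. Econ.}, 39(8):911--929, 2003.

\end{thebibliography}

\end{document}
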